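\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bE}{\bar{E}}

\title{R\'enyi Smoother Entropies for Active State Trajectory Estimation and Obfuscation in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider steering a finite-horizon partially observed Markov decision process (POMDP), with finitely many states and controls, so that its state trajectory becomes easy or hard to infer.
Molloy and Nair showed that the conditional Shannon entropy of the trajectory can be both minimised and maximised through Markov decision processes (MDPs) with concave cost and value functions.
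We extend their theorem to \emph{R\'enyi smoother entropies}.
These are ordinary or exponential averages of a mixture of finitely many posterior R\'enyi entropies with orders in $(0,\infty]$, where order one is admitted only under ordinary averaging.
They include the Arimoto and Hayashi entropies, and so capture the exact error probability of the Viterbi estimate.
Up to the choice of a scalar multiplier, each problem reduces to an MDP whose state dimension is independent of the horizon.
Its cost and value functions are concave in explicit power coordinates, unless the task is obfuscation and order infinity is present.
In that case, no model-independent smooth change of coordinates and additive potential restores concavity.
For finite measurement sets, a fixed number of states and a fixed criterion, both cases can be solved to accuracy $\epsilon$ with a number of real operations polynomial in the horizon and $1/\epsilon$.
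An example shows that Shannon-optimal policies can miss the optimal Viterbi error probability by an amount arbitrarily close to one.
\end{abstract}

\begin{IEEEkeywords}
POMDP, R\'enyi entropy, Viterbi algorithm, estimation, privacy.
\end{IEEEkeywords}

\section{Introduction}
The controls applied to a partially observed system influence how well its past can later be reconstructed.
A mapping robot benefits from a path that is easy to recover from its logs, whereas a covert vehicle or the client of a cloud controller wants the opposite.
Success in such tasks is measured by quantities such as the probability that the trajectory is identified correctly, or the number of guesses needed to find it.
These quantities are governed by conditional R\'enyi entropies of orders other than one, and the Shannon entropy constrains them only loosely.
In this paper, we ask how much of the structure that makes the Shannon entropy of a trajectory tractable survives at other orders.

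\subsection{Related Work}
Classical POMDP algorithms rest on the piecewise-linear concave (PWLC) form of the value function \cite{Smallwood}.
They extend to concave costs of the belief state \cite{Araya}, and Lipschitz bounds are available for nonconcave ones \cite{Fehr}.
Such costs describe uncertainty about the current state.

The closest work to ours is that of Molloy and Nair \cite{MN}, who study the \emph{smoother entropy}, i.e., the conditional Shannon entropy of the whole trajectory.
They give two additive belief-state forms of it.
One yields concave cost and value functions for minimisation, and the other does so for maximisation \cite[Theorems IV.1 and IV.2]{MN}.
Later work treats geometric horizons and input-output entropies \cite{MN2}, costs that depend on the initial state \cite{ISC}, and policy-gradient optimisation of the Shannon entropy of an initial or final secret \cite{Shi}.
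Bellman equations for general leakage measures are known when the secret is fixed \cite{Boreale}.
A trajectory, however, has exponentially many values, and the reductions in \cite{MN,MN2} avoid them through the Shannon chain rule.
We are not aware of an earlier counterpart for other orders.

The criteria that we use belong to a family identified by Rubboli, Haapasalo and Tomamichel \cite{RHT}.
They show that every conditional entropy satisfying natural axioms is a convex combination of exponential averages of mixed R\'enyi entropies and their limits.
Several of our tools are also known.
Power-transformed forward recursions appear in path inference \cite{Lember}, and the change of measure is the reference probability method \cite{Elliott}.
The convexity of Gallager's random-coding expression in the input distribution \cite{Gallager} is a static precursor of our power coordinates.

\subsection{Contributions}
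We treat finite mixtures of orders in $(0,\infty]$, with order one present only under ordinary averaging.
For this family we prove the following.
\begin{enumerate}
\item Estimation and obfuscation, with arbitrary additive state and control costs, reduce to an MDP of horizon-independent dimension, after a scalar multiplier is introduced for exponential averages (Lemma \ref{lem:scalar} and Theorem \ref{thm:mdp}).
\item The cost and value functions are concave in model-independent coordinates, except precisely for obfuscation involving order infinity (Theorem \ref{thm:main}). The Shannon case recovers the concave value functions of \cite{MN}.
\item The distinction is quantitative. Take exponential averaging, no additive costs and $N$ states. In the concave case, $O(\epsilon^{-(N-1)/2})$ policies contain an $\epsilon$-optimal one for every prior with entries at least $1/(2N)$, whatever the horizon. In the other case, if $N$ exceeds the number of orders, $\Omega(\epsilon^{-(N-1)})$ may be needed (Theorem \ref{thm:cover}).
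\item For finite measurement sets, there is a polynomial approximation scheme when $N$ and the criterion are fixed, and minimising the Viterbi error probability has exactly PWLC value functions (Propositions \ref{prop:approx} and \ref{prop:exact}).
\end{enumerate}

\subsection{Paper Organisation}
Section \ref{sec:problem} poses the problem, and Section \ref{sec:forms} derives additive forms of its objective.
Section \ref{sec:mdp} contains the reformulations, structural results and solution methods.
Section \ref{sec:operational} gives interpretations and a comparison with the Shannon criterion, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}
We write $X^k=(X_0,\ldots,X_k)$ for sequences, $\Delta$ for the probability simplex in $\mathbb{R}^N$, and $\gamma^\pm=\max\{\pm\gamma,0\}$.
Powers of vectors and inequalities between them are entrywise.
For $r\neq0$, let $\|a\|_r=(\sum_i a_i^r)^{1/r}$, with $\|a\|_\infty=\max_i a_i$ and $\|a\|_{-\infty}=\min_i a_i$.
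Here $a$ is nonnegative, and positive if $r<0$.
The Euclidean norm is $|a|$.
The R\'enyi entropy of a probability mass function (pmf) $p$ is $H_\alpha(p)=\frac{\alpha}{1-\alpha}\log\|p\|_\alpha$, where $\alpha/(1-\alpha)$ means $-1$ at $\alpha=\infty$, and $H_1$ is the Shannon entropy.
Logarithms are natural and $0\log0=0$.

\section{Problem Formulation and Solution Approach}
\label{sec:problem}

\subsection{Active Estimation or Obfuscation Problem Formulation}
We use the model of \cite{MN}.
The state $X_k$ lies in $\mathcal{X}=\{1,\ldots,N\}$, the control $U_k$ in a set $\mathcal{U}$ of finite size $N_u$, and the measurement $Y_k$ in a measurable space $\mathcal{Y}$.
The state starts from $\rho\in\Delta$ and moves from $\bar x$ to $x$ with probability $A^{x,\bar x}(u)$ under control $u$.
Given $X_k=x$ and $U_{k-1}=u$, the measurement has density $B^{x,y}(u)$ with respect to a probability measure $\nu$, written $B^{x,y}$ at time $0$.
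We take these densities to be bounded.
This loses no generality, because $\nu$ can be the average of the finitely many measurement laws.
If $\mathcal{Y}$ has finite size $N_y$, we take $\nu$ uniform.

A policy $\mu\in\mathcal{P}$ specifies the conditional pmf of each $U_k$ given $I_k=(Y^k,U^{k-1})$.
Its additive cost over a horizon $T\geq1$ is
\[
J(\mu)\triangleq E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big].
\]

Fix $m\geq0$ orders $\alpha_1<\cdots<\alpha_m$ in $(0,\infty]\setminus\{1\}$, and put $\alpha_0=1$.
Fix weights $\tau_0\geq0$ and $\tau_1,\ldots,\tau_m>0$ that sum to one, and a real number $t$.
Throughout, we assume that $\tau_0=0$ if $t\neq0$.
These parameters constitute the \emph{criterion}.
With $p(\cdot\,|\,i_T)$ the posterior pmf of $X^T$, let
\[
h(i_T)\triangleq\sum_{j=0}^m\tau_jH_{\alpha_j}\big(p(\cdot\,|\,i_T)\big),
\qquad Z(\mu)\triangleq E_\mu\big[e^{th(I_T)}\big].
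\]
The \emph{R\'enyi smoother entropy} is
\[
\sH(\mu)\triangleq
\begin{cases}
t^{-1}\log Z(\mu), & t\neq0,\\
E_\mu[h(I_T)], & t=0.
\end{cases}
\]
For $m=0$ it is the smoother entropy $H_\mu(X^T|I_T)$ of \cite{MN}.
A single order $\alpha\neq1$ gives Arimoto's conditional entropy \cite{Arimoto} when $t=(1-\alpha)/\alpha$, and Hayashi's \cite{Hayashi} when $t=1-\alpha$ is finite.
For the single order $\infty$ with $t=-1$, the number $Z(\mu)$ is the probability that the Viterbi estimate of $X^T$ is correct.

Given $\beta\neq0$, our problem is
\begin{equation}\label{eq:P}
\inf_{\mu\in\mathcal{P}}\ \beta\sH(\mu)+J(\mu).
\end{equation}
It describes estimation for $\beta>0$ and obfuscation for $\beta<0$.
We call \eqref{eq:P} \emph{exceptional} if $\beta<0$ and $\alpha_m=\infty$, and \emph{regular} otherwise.

\subsection{Solution Approach}
For $t\neq0$, we first remove the outer logarithm.
Put $b=\beta/t$ and, for $\lambda$ of the same sign as $b$, consider
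\begin{equation}\label{eq:Pl}
\phi(\lambda)\triangleq\inf_{\mu\in\mathcal{P}}\ \lambda Z(\mu)+J(\mu).
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $t\neq0$ and $\Lambda=\{be^a:|a|\leq|t|(T+1)\log N\}$.
The value of \eqref{eq:P} is the minimum over $\Lambda$ of $\phi(\lambda)+b\log(b/\lambda)-b$ if $b>0$, and its maximum if $b<0$.
If $b>0$, every solution of \eqref{eq:Pl} at a minimiser solves \eqref{eq:P}.
If $b<0$ and $\mathcal{Y}$ is finite, then \eqref{eq:P} is solved by randomising between at most two deterministic solutions of \eqref{eq:Pl} at a maximiser.
\end{lemma}
\begin{IEEEproof}
Since $0\leq h\leq(T+1)\log N$, we have $b/Z(\mu)\in\Lambda$.
The function $Z\mapsto\lambda Z+b\log(b/\lambda)-b$ is tangent to $b\log Z$ at $Z=b/\lambda$.
If $b>0$, then $b\log Z$ is the minimum of these tangents, and we exchange the two minimisations.
The minimum over $\Lambda$ is attained because $\phi$ is Lipschitz.

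If $b<0$, the tangents lie below $b\log Z$, so each $\lambda$ gives a lower bound.
An initial randomisation between policies induces the same law of $(X^T,I_T)$ as a member of $\mathcal{P}$.
Hence the closure $\mathcal{K}$ of the set of pairs $(J(\mu),Z(\mu))$ is compact and convex.
Let $(J^*,Z^*)$ minimise $J+b\log Z$ on $\mathcal{K}$.
By first-order optimality it also minimises $J+\lambda^*Z$, where $\lambda^*=b/Z^*$, so the bound is attained at $\lambda^*$.
For finite $\mathcal{Y}$, the set $\mathcal{K}$ is a polygon whose vertices come from deterministic policies, and the minimisers of $J+\lambda^*Z$ form a vertex or an edge.
\end{IEEEproof}

It remains to solve \eqref{eq:P} when $t=0$ and \eqref{eq:Pl} when $t\neq0$.
We call this the \emph{reduced problem}.

\section{Additive Forms of the R\'enyi Smoother Entropy}
\label{sec:forms}

\subsection{Forward Vectors}
Let $M_{u,y}(x,\bar x)=B^{x,y}(u)A^{x,\bar x}(u)$.
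Given $i_k$, assign to each path the weight
\[
f_k(x^k)\triangleq\rho(x_0)B^{x_0,y_0}\prod_{l=0}^{k-1}M_{u_l,y_{l+1}}(x_{l+1},x_l).
\]
Let $\bE_\mu$ denote expectation when the controls follow $\mu$ but each $Y_k$ is drawn from $\nu$ independently of the past.
Writing out the joint law gives, for integrable $\varphi$,
\begin{equation}\label{eq:ref}
E_\mu[\varphi(X^k,I_k,U_k)]=\bE_\mu\Big[\sum_{x^k}f_k(x^k)\varphi(x^k,I_k,U_k)\Big],
\end{equation}
with $U_k$ omitted at $k=T$.
In particular, the posterior of $X^k$ is $f_k/\|f_k\|_1$ under every policy.

Define the \emph{forward vectors} by $q_{j,k}(x)\triangleq\|f_k(\cdot,x)\|_{\alpha_j}$, where the norm runs over the paths that end at $x$, and put $\bq_k=(q_{0,k},\ldots,q_{m,k})$.
For a generic tuple $\bq=(q_0,\ldots,q_m)$, write
\[
\sigma\triangleq q_0,\qquad n_j\triangleq\|q_j\|_{\alpha_j}.
\]
Thus $\sigma_k/n_0(\bq_k)$ is the usual belief state $\pi_k$, and $\bE_\mu[n_0(\bq_k)]=1$.

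For $S\subseteq\mathcal{X}$, let $\mathcal{Q}_S$ consist of the tuples of nonnegative vectors that all have support exactly $S$.
Let $\mathcal{Q}=\bigcup_S\mathcal{Q}_S\subset\mathbb{R}^{(m+1)N}$.
For a nonnegative matrix $M$, define $\bq'=F_M(\bq)$ by
\begin{equation}\label{eq:F}
q_j'(x)=\big\|\big(M(x,\bar x)q_j(\bar x)\big)_{\bar x\in\mathcal{X}}\big\|_{\alpha_j},
\end{equation}
and abbreviate $F_{M_{u,y}}$ to $F_{u,y}$.
Each block of $F_M$ is nondecreasing and positively homogeneous of degree one.
Moreover, $F_M$ maps $\mathcal{Q}_S$ into $\mathcal{Q}_{S'}$, where $S'=\{x:M(x,\bar x)>0\text{ for some }\bar x\in S\}$.

\begin{lemma}\label{lem:forward}
We have $q_{j,0}(x)=\rho(x)B^{x,y_0}$, $\bq_{k+1}=F_{u_k,y_{k+1}}(\bq_k)$, and $n_j(\bq_k)=\|f_k\|_{\alpha_j}$.
\end{lemma}
\begin{IEEEproof}
The first identity is the definition.
If the entries of a vector are split into groups, its $\alpha$-norm is the $\alpha$-norm of the norms of the groups.
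Grouping paths by their state at time $k$ gives the other two.
\end{IEEEproof}

\subsection{Additive Forms}
For $1\leq j\leq m$, put
\[
v_j\triangleq\frac{\tau_j\alpha_j}{1-\alpha_j},\qquad w_j\triangleq tv_j,\qquad w_0\triangleq1-\sum_{l=1}^mw_l.
\]
Also put $\chi_0\triangleq E[-\log f_0(X_0)]$ and
\begin{align*}
\chi(\bar x,u)&\triangleq-\sum_x\int M_{u,y}(x,\bar x)\log M_{u,y}(x,\bar x)\,\nu(dy),\\
\mathcal{E}(\mu)&\triangleq\chi_0+\bE_\mu\Big[\sum_{k=0}^{T-1}\langle\sigma_k,\chi(\cdot,U_k)\rangle\Big].
\end{align*}
These are finite because the densities are bounded.
From now on, all functions of $\bq$ are defined to vanish at $\bq=0$.

\begin{theorem}\label{thm:forms}
Let $\mu\in\mathcal{P}$, and evaluate the $n_j$ at $\bq_T$.
If $t\neq0$, then
\begin{equation}\label{eq:Z}
Z(\mu)=\bE_\mu\Big[\prod_{j=0}^mn_j^{w_j}\Big].
\end{equation}
If $t=0$, then
\begin{equation}\label{eq:H0}
\sH(\mu)=\tau_0\mathcal{E}(\mu)+\bE_\mu\Big[\tau_0n_0\log n_0+\sum_{j=1}^mv_jn_0\log\frac{n_j}{n_0}\Big].
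\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:forward}, the term of $h$ with index $j\geq1$ is $v_j\log(n_j/n_0)$.
By \eqref{eq:ref}, passing from $E_\mu$ to $\bE_\mu$ multiplies a function of $I_T$ by $n_0$.
This proves \eqref{eq:Z}, since $\tau_0=0$ there, and it gives the sum in \eqref{eq:H0}.
For the Shannon term, taking the logarithm of the product that defines $f_T$ shows that $E_\mu[-\log f_T(X^T)]=\mathcal{E}(\mu)$, as in \cite[Lemma 4.1]{MN2}.
Therefore
\begin{equation}\label{eq:forwardH}
H_\mu(X^T|I_T)=\mathcal{E}(\mu)+\bE_\mu[n_0\log n_0],
\end{equation}
which completes \eqref{eq:H0}.
\end{IEEEproof}

We also need the backward form of Molloy and Nair.
Let $\tilde g(\pi,u)$ be the conditional Shannon entropy of $X_k$ given $X_{k+1}$ when $X_k\sim\pi$ and $U_k=u$.
This function is concave in $\pi$ \cite[Lemma IV.1]{MN}, and every policy satisfies \cite[Corollary III.1]{MN}
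\begin{equation}\label{eq:backwardH}
H_\mu(X^T|I_T)=E_\mu\Big[H_1(\pi_T)+\sum_{k=0}^{T-1}\tilde g(\pi_k,U_k)\Big].
\end{equation}

\section{MDP Reformulations, Structural Results, and Bounded-Error Solutions}
\label{sec:mdp}

\subsection{MDP Reformulations}
Let $\kappa$ be the maximum of $\sum_{j=0}^m|w_j|$ and all the finite orders, so that $\kappa\geq1$.
Define the exponents
\begin{equation}\label{eq:s}
s_j\triangleq\kappa\sgn(\beta v_j)\quad(j\geq1),\qquad
s_0\triangleq
\begin{cases}
\kappa\sgn(\beta tw_0), & tw_0\neq0,\\
1, & tw_0=0.
\end{cases}
\end{equation}
They depend only on the criterion and the sign of $\beta$.
Adding constants to the $c_k$ shifts $J$ by a constant.
When $s_0\neq1$, we may therefore assume that $s_0c_k\geq0$ for $0\leq k\leq T$.

For $t\neq0$, define the instantaneous and terminal costs
\begin{equation}\label{eq:cost1}
g_k(\bq,u)\triangleq\langle\sigma,c_k(\cdot,u)\rangle,\qquad
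g_T(\bq)\triangleq\langle\sigma,c_T\rangle+\lambda\prod_{j=0}^mn_j^{w_j}.
\end{equation}
For $t=0$, let $d_j=\beta v_j/s_j>0$ and $\gamma=\beta\tau_0+\sum_{j=1}^md_j(1-s_j)$, and define
\begin{equation}\label{eq:cost0}
\begin{split}
g_k(\bq,u)&\triangleq\langle\sigma,c_k(\cdot,u)+(\beta\tau_0-\gamma^+)\chi(\cdot,u)\rangle+\gamma^+n_0\tilde g(\sigma/n_0,u),\\
g_T(\bq)&\triangleq\langle\sigma,c_T\rangle+\sum_{j=1}^md_jn_0\log\frac{n_j^{s_j}}{n_0}+\gamma^+n_0H_1(\sigma/n_0)-\gamma^-n_0\log n_0.
\end{split}
\end{equation}

\begin{theorem}\label{thm:mdp}
For every $\mu\in\mathcal{P}$, the objective of the reduced problem equals
\begin{equation}\label{eq:mdp}
\bE_\mu\Big[g_T(\bq_T)+\sum_{k=0}^{T-1}g_k(\bq_k,U_k)\Big]
\end{equation}
up to a constant that does not depend on $\mu$.
The reduced problem is thus an MDP on $\mathcal{Q}$ with dynamics $\bq_{k+1}=F_{U_k,Y_{k+1}}(\bq_k)$ and independent disturbances $Y_k\sim\nu$.
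\end{theorem}
\begin{IEEEproof}
By \eqref{eq:ref}, the terms that involve the $c_k$ sum to $J(\mu)$.
For $t\neq0$, the claim then follows from \eqref{eq:Z}.
For $t=0$, put $D=\bE_\mu[n_0\log n_0]$, evaluated at time $T$.
Since
\[
\beta v_j\log(n_j/n_0)=d_j\log(n_j^{s_j}/n_0)+d_j(1-s_j)\log n_0,
\]
equation \eqref{eq:H0} gives
\[
\beta\sH(\mu)=\beta\tau_0\mathcal{E}(\mu)+\gamma D+\bE_\mu\Big[\sum_{j=1}^md_jn_0\log\frac{n_j^{s_j}}{n_0}\Big].
\]
By \eqref{eq:forwardH}, $\gamma D=\gamma^+\big(H_\mu(X^T|I_T)-\mathcal{E}(\mu)\big)-\gamma^-D$.
Substituting \eqref{eq:backwardH} and using \eqref{eq:ref} yields \eqref{eq:mdp}, with the constant $(\beta\tau_0-\gamma^+)\chi_0$.
\end{IEEEproof}

\subsection{Dynamic Programming Equations}
Set $V_T=g_T$ and, for $0\leq k<T$,
\begin{equation}\label{eq:dp}
V_k(\bq)=\min_{u\in\mathcal{U}}\Big\{g_k(\bq,u)+\int V_{k+1}(F_{u,y}(\bq))\,\nu(dy)\Big\}.
\end{equation}
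To see that the integrals exist, let $\mathcal{Q}^R$ consist of the states with $\sigma\leq R$ and $\sigma/R\leq q_j\leq R\sigma$ for all $j$.
These sets exhaust $\mathcal{Q}$.
The costs are bounded on each of them, because $n_0$ and $|\log(n_j/n_0)|$ are bounded and $\sum_jw_j=1$.
The densities are bounded, and all the functions $\|\cdot\|_{\alpha_j}$ on $\mathbb{R}^N_+$ are comparable.
Hence $F_{u,y}(\mathcal{Q}^R)\subseteq\mathcal{Q}^{R'}$ for an $R'$ independent of $(u,y)$.
By induction, $V_k$ is measurable and bounded on each $\mathcal{Q}^R$.

Under any policy,
$g_k(\bq_k,U_k)+\bE_\mu[V_{k+1}(\bq_{k+1})\,|\,I_k,U_k]\geq V_k(\bq_k)$,
with equality if $U_k$ attains the minimum in \eqref{eq:dp}.
Summing over $k$ shows that such controls solve the reduced problem, and that the minimum of \eqref{eq:mdp} is $\bE[V_0(\bq_0)]$.
This holds in both the regular and exceptional cases.

\subsection{Structural Results}
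On each $\mathcal{Q}_S$ with $S\neq\emptyset$, introduce the \emph{power coordinates}
\begin{equation}\label{eq:z}
z_j(x)\triangleq q_j(x)^{s_j},\qquad x\in S,\quad 0\leq j\leq m.
\end{equation}
They map $\mathcal{Q}_S$ bijectively onto an open positive orthant.
Let $\mathcal{C}$ be the class of real functions on $\mathcal{Q}$ that, on every such $\mathcal{Q}_S$, are jointly concave in $z$, nondecreasing in $z_1,\ldots,z_m$, and also nondecreasing in $z_0$ if $s_0\neq1$.
This class is closed under sums, finite-valued integrals and finite minima.
Monotonicity is included because the dynamics \eqref{eq:F} are nonlinear, so concavity alone would not pass through \eqref{eq:dp}.

We use the following facts.
For positive $a$, we have $\|a\|_\alpha^s=\|a^s\|_{\alpha/s}$.
For $r\in[-\infty,0)\cup(0,1]$, the function $\|\cdot\|_r$ is concave and nondecreasing on the positive orthant \cite[Ch.~3]{Boyd}.
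Finally, in the regular case,
\begin{equation}\label{eq:r}
r_j\triangleq\alpha_j/s_j\in[-\infty,0)\cup(0,1],\qquad 0\leq j\leq m.
\end{equation}
For finite orders, \eqref{eq:r} follows from \eqref{eq:s}.
If $\alpha_m=\infty$, then $v_m<0$ and regularity forces $\beta>0$, so $s_m<0$ and $r_m=-\infty$.

\begin{lemma}\label{lem:dyn}
Suppose that \eqref{eq:P} is regular.
If $G\in\mathcal{C}$ and $M$ is a nonnegative matrix, then $G\circ F_M\in\mathcal{C}$.
\end{lemma}
\begin{IEEEproof}
Fix $S$, so that $F_M(\mathcal{Q}_S)\subseteq\mathcal{Q}_{S'}$.
If $S'$ is empty, the composition vanishes on $\mathcal{Q}_S$.
Otherwise, for $x\in S'$, \eqref{eq:F} reads
\[
z_j'(x)=\big\|\big(M(x,\bar x)^{s_j}z_j(\bar x)\big)_{\bar x\in S:\,M(x,\bar x)>0}\big\|_{r_j}.
\]
By \eqref{eq:r}, this is a concave nondecreasing function of $z_j$ alone.
It is linear when $j=0$ and $s_0=1$, which is the only block in which $G$ need not be nondecreasing.
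The composition is therefore concave and has the required monotonicity.
\end{IEEEproof}

\begin{lemma}\label{lem:cost}
Suppose that \eqref{eq:P} is regular.
Then $g_T$ and all the $g_k(\cdot,u)$ belong to $\mathcal{C}$.
\end{lemma}
\begin{IEEEproof}
A term $\langle\sigma,c\rangle=\sum_{x\in S}c(x)z_0(x)^{1/s_0}$ is linear if $s_0=1$.
It is concave and nondecreasing if $s_0>1$ and $c\geq0$, or if $s_0<0$ and $c\leq0$.
Next, $\zeta_j\triangleq n_j^{s_j}=\|z_j\|_{r_j}$ is concave and nondecreasing by \eqref{eq:r}.

Let $t\neq0$.
Since $\sgn\lambda=\sgn(\beta t)$, \eqref{eq:s} gives $w_j/s_j=\sgn(\lambda)|w_j|/\kappa$ for every $j\geq0$.
Hence
\begin{equation}\label{eq:monomial}
\lambda\prod_{j=0}^mn_j^{w_j}=\lambda\prod_{j=0}^m\zeta_j^{\,\sgn(\lambda)|w_j|/\kappa}.
\end{equation}
If $\lambda>0$, the exponents are nonnegative and sum to at most one, so the product is concave and nondecreasing in $\zeta$.
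If $\lambda<0$, the exponents are nonpositive, so the product is log-convex, hence convex, and nonincreasing.
In both cases \eqref{eq:monomial} is concave and nondecreasing in $\zeta$, and therefore in $z$.

Let $t=0$, so that $z_0=\sigma$ and $n_0$ is linear.
The function $n_0\log(\zeta_j/n_0)$ is the perspective of the logarithm.
It is thus jointly concave in $(n_0,\zeta_j)$ and nondecreasing in $\zeta_j$.
The functions $n_0\tilde g(\sigma/n_0,u)$ and $n_0H_1(\sigma/n_0)$ are also perspectives of concave functions, and $-n_0\log n_0$ is concave.
All of these have nonnegative coefficients in \eqref{eq:cost0}.
\end{IEEEproof}

Our main result follows.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:P} and, if $t\neq0$, any $\lambda$ with the sign of $\beta/t$.
\begin{enumerate}
\item[i)] If \eqref{eq:P} is regular, then the cost functions and all the value functions $V_0,\ldots,V_T$ belong to $\mathcal{C}$.
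In particular, they are concave on each $\mathcal{Q}_S$ in the coordinates \eqref{eq:z}, whose exponents depend on neither the model nor the horizon.
\item[ii)] Let \eqref{eq:P} be exceptional and $N\geq2$.
Let $\Psi$ be any $C^1$ diffeomorphism from an open convex set $O$ onto $\mathcal{Q}_{\mathcal{X}}$, and let $\psi:O\to\mathbb{R}$ be arbitrary.
Then $V_{T-1}\circ\Psi+\psi$ fails to be concave for some model with $N$ states, one control, one measurement value and $J=0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For i), Lemma \ref{lem:cost} covers the costs and $V_T$.
If $V_{k+1}\in\mathcal{C}$, then $V_{k+1}\circ F_{u,y}\in\mathcal{C}$ for all $(u,y)$ by Lemma \ref{lem:dyn}.
Equation \eqref{eq:dp} and the closure properties of $\mathcal{C}$ give $V_k\in\mathcal{C}$.

For ii), consider models of the stated kind with a positive transition matrix $A$, so that $M_{u,y}=A$.
The column maxima $a(\bar x)=\max_xA^{x,\bar x}$ can be prescribed freely in $(1/2,1)$, and
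\[
n_m(F_A(\bq))=\max_xa(x)q_m(x).
\]
All other ingredients of $V_{T-1}$ are smooth on $\mathcal{Q}_{\mathcal{X}}$.
Thus
\begin{equation}\label{eq:kink}
V_{T-1}(\bq)=G_A\big(\bq,\max_xa(x)q_m(x)\big)
\end{equation}
for a smooth $G_A$.
By \eqref{eq:cost1} and \eqref{eq:cost0}, the derivative of $G_A$ in its last argument has the sign of $\beta v_m$, which is positive.

Suppose that $V_{T-1}\circ\Psi+\psi$ is concave for all these models.
Let $\bq^*$ have all entries equal to one.
Choose a line $o(\theta)$ with $\Psi(o(0))=\bq^*$ along which the ratio $R(\theta)=q_m(1)/q_m(2)$, evaluated at $\Psi(o(\theta))$, has $R'(0)\neq0$.
This is possible because $\Psi$ is a diffeomorphism.

First take $a(1)=0.8$ and $a(x)=0.6$ for $x\geq2$.
Then \eqref{eq:kink} is smooth near $\bq^*$.
For small $|\theta|$, the function $\psi(o(\theta))$ is therefore a concave function minus a $C^1$ function.
So it is differentiable at some $\theta_0$, which we may take as close to $0$ as we wish.

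Now change $a(2)$ to $0.8R(\theta_0)$.
Near $\theta_0$, the maximum in \eqref{eq:kink} equals $0.8\,q_m(2)\max\{R(\theta),R(\theta_0)\}$.
Since $R'(\theta_0)\neq0$, its right derivative at $\theta_0$ strictly exceeds its left derivative.
The same then holds for $V_{T-1}\circ\Psi+\psi$ along the line, which contradicts concavity.
\end{IEEEproof}

\begin{remark}
For $m=0$, we have $z=\sigma$ and $\gamma=\beta$.
The functions $V_k$ are then continuous by dominated convergence, so part i) gives concavity on all of $\Delta$.
For $\beta>0$, the restriction of $V_k$ to $\Delta$ is the first value function $V_k^{\beta,g}$ of \cite{MN}.
For $\beta<0$, applying \eqref{eq:forwardH} from time $k$ shows that it is $V_k^{\beta,g}-\beta H_1$, which is their second value function $V_k^{\beta,\ell}$.
Part i) thus contains both halves of \cite[Theorem IV.2]{MN}.
Their two value functions differ by a model-independent potential, which is why part ii) allows the term $\psi$.
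Part ii) makes no claim about reformulations on a larger state space.
\end{remark}

\subsection{A Coordinate-Free Consequence}
The difference between the regular and exceptional cases can also be seen without any choice of state or coordinates.
Let $K=\{\rho\in\Delta:\rho\geq1/(2N)\}$.
For given kernels and horizon, let $\mathcal{N}(\epsilon)$ be the least size of a set of policies that contains an $\epsilon$-optimal policy for \eqref{eq:P} for every $\rho\in K$.

\begin{theorem}\label{thm:cover}
Let $t\neq0$, $J=0$ and $N\geq2$.
There are constants $C,c,\epsilon_0>0$, depending only on $N$, $\beta$ and the criterion, such that the following hold for $0<\epsilon<\epsilon_0$.
\begin{enumerate}
\item[i)] In the regular case, $\mathcal{N}(\epsilon)\leq C\epsilon^{-(N-1)/2}$ for every model and horizon.
\item[ii)] In the exceptional case with $N\geq m+1$, some model with $T=1$ has $\mathcal{N}(\epsilon)\geq c\epsilon^{-(N-1)}$.
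\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All constants below have only the stated dependence, and $C$ may change from line to line.

i) Put $\lambda=\sgn(\beta t)$ and write $Z_\mu(\rho)$ for $Z(\mu)$.
Solving \eqref{eq:P} amounts to minimising $\lambda Z_\mu(\rho)$, and we denote the infimum by $\lambda Z^*(\rho)$.
For positive $z$, let $W_\mu(z)$ be $\lambda$ times the right side of \eqref{eq:Z} when the recursion starts from $q_{j,0}(x)=B^{x,y_0}z_j(x)^{1/s_j}$.
Then $W_\mu(z(\rho))=\lambda Z_\mu(\rho)$, where $z(\rho)=(\rho^{s_0},\ldots,\rho^{s_m})$.

The initialisation is a map $F_M$ with $M$ diagonal, and the law of $I_T$ under $\bE_\mu$ does not depend on $z$.
So $W_\mu$ is concave by Lemmas \ref{lem:dyn} and \ref{lem:cost}.
Suppose that the entries of $z$ are multiplied by factors in $[e^{-a},e^a]$.
Since $|s_j|\geq1$, monotonicity and homogeneity of \eqref{eq:F} show that each $n_j$ changes by a factor in the same interval.
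Hence $|W_\mu|$ changes by a factor in $[e^{-\kappa a},e^{\kappa a}]$.
It follows that $Z_\mu$ and $Z^*$ vary by at most a factor $C$ on $K$.
It also follows that the supergradients of $W_\mu$ at $z(\xi)$, for $\xi\in K$, have norm at most $CZ_\mu(\xi)$.

Let $Z_0$ be the value of $Z^*$ at the uniform pmf.
Retain only the policies for which $Z_\mu\leq2Z^*$ somewhere on $K$.
This leaves $Z^*$ unchanged on $K$, and the retained policies satisfy $Z_\mu\leq CZ_0$ there.
Fix one of them and a point $\xi\in K$.
The supergradient inequality and Taylor's theorem for $z(\cdot)$ give, for $\rho\in K$,
\[
\frac{\lambda Z_\mu(\rho)}{Z_0}
\leq\frac{\lambda Z_\mu(\xi)}{Z_0}+\langle p_{\mu,\xi},\rho-\xi\rangle+C_1|\rho-\xi|^2
=\langle a_{\mu,\xi},\rho\rangle+C_1|\rho|^2 .
\]
Here $C_1$ is a fixed constant, $|p_{\mu,\xi}|,|a_{\mu,\xi}|\leq C$, and we used $\sum_x\rho(x)=1$.
Equality holds at $\rho=\xi$.
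If $\Gamma$ is the set of all the $a_{\mu,\xi}$, we conclude that
\[
\lambda Z^*(\rho)/Z_0=\inf_{a\in\Gamma}\langle a,\rho\rangle+C_1|\rho|^2,\qquad\rho\in K.
\]

By the theorem of Bronshtein and Ivanov \cite{BI}, every compact convex subset of the unit ball of $\mathbb{R}^N$ is within Hausdorff distance $\eta$ of a polytope with at most $C_N\eta^{-(N-1)/2}$ vertices, for small $\eta$.
Apply this, after scaling, to the closed convex hull of $\Gamma$.
Move each vertex by at most $2\eta$ into the convex hull of $\Gamma$, and write it as a convex combination of $N+1$ points of $\Gamma$.
We obtain at most $C\eta^{-(N-1)/2}$ points of $\Gamma$ that attain the infimum above to within $3\eta$ for every $\rho\in K$.
For each $\rho$, one of the associated policies therefore has $|Z_\mu(\rho)-Z^*(\rho)|\leq3\eta Z_0\leq C\eta Z^*(\rho)$.
Taking $\eta$ to be a small multiple of $\epsilon$ proves i).

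ii) Choose a pmf $P$ on $\mathcal{X}$ with distinct positive entries, the largest being $P(1)=a_0$.
Consider the $m$ sums $\sum_xP(x)^{\alpha_j}$ for $0\leq j<m$.
Their Jacobian with respect to $P(2),\ldots,P(m+1)$ has entries $\alpha_jP(x)^{\alpha_j-1}$.
Up to row scaling, this is a generalised Vandermonde matrix with distinct exponents and distinct positive nodes, so it is nonsingular.
The implicit function theorem gives pmfs $P_a$, for $a$ near $a_0$, with largest entry $a$ and with all these sums unchanged.

In a small fixed neighbourhood of the uniform pmf, choose a set $\Xi\subset K$ of at least $C^{-1}\delta^{-(N-1)}$ points with pairwise total variation distance at least $\delta$.
Take $T=1$, one measurement value and $\mathcal{U}=\Xi$.
Under control $\xi$, let the law of $X_1$ given $X_0=x$ be $P_a$ with $a=a_0/(N\xi(x))$.
The entropies of the finite orders $\alpha_j$, $j\geq1$, do not depend on $\xi$, and $\tau_0=0$.
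Hence
\[
h=h^*(\rho)-\tau_m\log\max_x\frac{\rho(x)}{\xi(x)}
\]
for some function $h^*$.
Moreover, $\max_x\rho(x)/\xi(x)\geq1+\sum_x(\rho(x)-\xi(x))^+$.

For $\rho\in\Xi$, the control $\xi=\rho$ thus attains $h^*(\rho)$, and every other control loses at least $\tau_m\log(1+\delta)$.
A policy that selects $\rho$ with probability at most $1/2$ has
\[
\sH(\mu)-h^*(\rho)\leq\frac1t\log\frac{1+(1+\delta)^{-t\tau_m}}{2}=-\frac{\tau_m\delta}{2}+O(\delta^2).
\]
With $\delta=4\epsilon/(|\beta|\tau_m)$ and $\epsilon$ small, such a policy is not $\epsilon$-optimal.
No policy selects two controls with probability above $1/2$ each, so $\mathcal{N}(\epsilon)\geq|\Xi|$.
\end{IEEEproof}

\subsection{Bounded-Error and Exact Solutions}
We now take $\mathcal{Y}$ finite.
Since $Z(\mu)$ can be exponentially small in $T$, it must be approximated in relative terms.
We do this by geometric rounding, a standard device in approximation schemes (cf.\ \cite{PY}).
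The argument uses the forward vectors but not concavity, so it also covers the exceptional case.
Let $p_{\min}$ be the least nonzero initial, transition or measurement probability, and let $C_J=1+|\beta|+\sum_{k=0}^T\max|c_k|$.
We count arithmetic, comparisons, rounding, exponentials and logarithms as single real operations.

\begin{proposition}\label{prop:approx}
Fix $N$ and the criterion, and let $\mathcal{Y}$ be finite.
For $0<\epsilon<1$, an $\epsilon$-optimal policy for \eqref{eq:P} can be computed with a number of real operations polynomial in $T$, $N_u$, $N_y$, $\log(1/p_{\min})$ and $C_J/\epsilon$.
It randomises between at most two deterministic finite-state controllers.
\end{proposition}
\begin{IEEEproof}
Put $L=(T+1)\log(2NN_y/p_{\min})$.
Nonzero path weights lie in $[p_{\min}^{2T+2},N_y^{T+1}]$, and there are at most $N^{T+1}$ paths.
So the nonzero entries of $\bq_k$, and the nonzero $n_j$, have logarithms of size $O(L)$.

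Given $\eta\in(0,1)$, run the recursion of Lemma \ref{lem:forward}, and at each time round every positive entry down to an integer power of $e^{\eta/(T+1)}$.
By monotonicity and homogeneity, the result satisfies $e^{-\eta}\bq_k\leq\hat\bq_k\leq\bq_k$ on every history.
Under $\bE_\mu$, it is the state of a finite MDP with $O((TL/\eta)^{(m+1)N})$ states per stage.

Replace $\bq_k$ by $\hat\bq_k$ in \eqref{eq:Z}, in \eqref{eq:H0} including $\mathcal{E}$, and in the terms $\langle\sigma_k,c_k\rangle$ that make up $J$.
Recall that $\bE_\mu[n_0(\bq_k)]=1$, and note that $T\max|\chi|=O(L)$.
For every policy, $J$ then changes by at most $\eta C_J$, $\log Z$ by at most $\kappa\eta$, and \eqref{eq:H0} by $O(\eta L)$.
The objective therefore changes by $O(\eta C_JL)$.
For $t=0$, one dynamic programming pass minimises the rounded objective.

For $t\neq0$, let $(J,Z)$ range over the achievable rounded pairs, for which $|J|\leq C_J$.
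Cover the possible values of $b/Z$ by a geometric grid with ratio $e^\eta$ and $O(L/\eta)$ points.
For each grid point $\lambda$, dynamic programming gives a controller whose pair $(J_\lambda,Z_\lambda)$ minimises $J+\lambda Z$.
For any $\lambda'$ in the covered range, some grid point is $\lambda=r\lambda'$ with $1\leq r\leq e^\eta$.
For every achievable pair,
\begin{equation}\label{eq:grid}
J_\lambda+\lambda'Z_\lambda\leq J+\lambda'Z+(1-1/r)(J_\lambda-J)\leq J+\lambda'Z+2\eta C_J .
\end{equation}

Let $(J',Z')$ minimise $J+b\log Z$ on the convex hull of the computed pairs.
The objective increases strictly in $J$, so this point lies on a segment between two of the pairs.
Each segment can be searched in closed form.
Let $(J,Z)$ be any achievable pair.
If $b>0$, use \eqref{eq:grid} with $\lambda'=b/Z$, together with $b\log Z_\lambda\leq b\log Z+\lambda'(Z_\lambda-Z)$.
If $b<0$, use \eqref{eq:grid} with $\lambda'=b/Z'$.
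In that case, first-order optimality gives $J'+\lambda'Z'\leq J_\lambda+\lambda'Z_\lambda$, and convexity gives $b\log Z\geq b\log Z'+\lambda'(Z-Z')$.
Either way,
\[
J'+b\log Z'\leq J+b\log Z+2\eta C_J.
\]
Choosing $\eta$ to be a small multiple of $\epsilon/(C_JL)$ completes the proof.
\end{IEEEproof}

The Shannon costs in \cite{MN} are approximated before PWLC methods are applied.
For two other kinds of criteria, no approximation is needed.
The second uses tensor powers, as in computations of integer-order R\'enyi entropies of hidden Markov models \cite{Breitner}.

\begin{proposition}\label{prop:exact}
Let $\mathcal{Y}$ be finite and let $\sH$ be Arimoto's entropy of order $\alpha$.
\begin{enumerate}
\item[i)] If $\alpha=\infty$ and $\beta>0$, each $V_k$ is a minimum of finitely many linear functions of $(\sigma,q_1)$.
\item[ii)] If $\alpha=1/r$ for an integer $r\geq2$, then for either sign of $\beta$, each $V_k$ is a minimum of finitely many linear functions of $(\sigma,\omega^{\otimes r})$, where $\omega=q_1^{1/r}$.
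\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Here $w_0=0$ and $w_1=1$, so $g_T=\langle\sigma,c_T\rangle+\lambda n_1$.
In i), $\lambda<0$, and $g_T$ is a finite minimum of linear functions with nonpositive coefficients on $q_1$.
The update of $\sigma$ is linear, and each updated entry of $q_1$ is a maximum of linear functions of $q_1$ with nonnegative coefficients.
This form is therefore preserved by composition with $F_{u,y}$, and also by the finite sums and minima in \eqref{eq:dp}.
In ii), \eqref{eq:F} is linear in $\omega$, so $\omega^{\otimes r}$ evolves linearly.
Also $n_1=(\sum_x\omega(x))^r$ is linear in $\omega^{\otimes r}$.
Backward induction in \eqref{eq:dp} gives the claim.
\end{IEEEproof}

\section{Operational Interpretations and Comparisons}
\label{sec:operational}

\subsection{Trajectory Estimation and Obfuscation}
Let $P_e(\mu)$ be the least error probability of any estimator of $X^T$ from $I_T$, which the Viterbi algorithm attains.
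For Arimoto's entropy of order infinity, $Z=1-P_e$.
Minimising $J+\beta P_e$ is then \eqref{eq:Pl} with $\lambda=-\beta$, and no search for a multiplier is required.
By \eqref{eq:dp}, an optimal controller for either sign of $\beta$ needs only $2N$ numbers: the unnormalised filter and the Viterbi path metrics.
With $J=0$ and $|\beta|=1$, Proposition \ref{prop:approx} optimises the probability of correct identification to within a factor $e^\epsilon$, even when that probability is exponentially small.

Suppose instead that the observer tests trajectories one at a time, in decreasing order of posterior probability, and needs $G$ tests.
For $t>0$ and the single order $1/(1+t)$, Ar{\i}kan's inequalities \cite{Arikan} give
\[
\big(1+(T+1)\log N\big)^{-t}Z(\mu)\leq E_\mu[G^t]\leq Z(\mu).
\]
Solving \eqref{eq:P} with $J=0$ therefore minimises or maximises this moment up to a factor polynomial in $T$.
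Integer moments fall under Proposition \ref{prop:exact} when $\mathcal{Y}$ is finite.

\subsection{Comparison to the Shannon Smoother Entropy}
The Shannon criterion is motivated in \cite{MN} by the bounds that it places on $P_e$ \cite{Feder}.
These bounds leave room for it to rank policies in the wrong order.

\begin{proposition}
For every $\eta\in(0,1/2)$, there is a model with six states, two controls and $J=0$ for which the following hold at all large $T$.
Every minimiser of $H_\mu(X^T|I_T)$ has $P_e>1-\eta$, and every maximiser has $P_e<\eta$.
\end{proposition}
\begin{IEEEproof}
Choose $\theta\in(0,1/2)$ whose binary entropy $h_b(\theta)$ is less than $\eta\log2$.
The states form four blocks: a known initial state, an absorbing state, and two closed pairs.
From the time of entry, the states are independent fair bits in the first pair and independent Bernoulli$(\theta)$ bits in the second.
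Measurements reveal only the block, and only $U_0$ has any effect.

Control $1$ leads to the first pair with probability $\eta$, and otherwise to the absorbing state.
It gives entropy $\eta T\log2$ and $P_e=\eta(1-2^{-T})$.
Control $2$ leads to the second pair.
It gives the smaller entropy $Th_b(\theta)$ and $P_e=1-(1-\theta)^T$.
The entropy is affine in the pmf of $U_0$, so minimisers select control $2$ and maximisers select control $1$.
\end{IEEEproof}

In this model the Shannon-optimal policy is the worst one for the Viterbi error probability, for both tasks, by a margin exceeding $1-2\eta$.
The order-infinity recursion \eqref{eq:dp} returns the best one.

\section{Conclusion}
\label{sec:conclusion}
The two-sided concavity found by Molloy and Nair for the Shannon smoother entropy extends to R\'enyi smoother entropies, once the belief state is supplemented by forward vectors and expressed in power coordinates.
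Within the family studied, the only exception is obfuscation involving order infinity, and even that case has a finite-dimensional dynamic programme.
Our results do not cover order zero, mixtures of infinitely many orders, exponential averages containing the Shannon entropy, or infinite horizons.

\end{document}
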